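# Optimal Classification of Large Dimensional Spiked Gaussian Mixtures with Unknown Background Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two Gaussian classes in $\mathbb R^p$ are to be separated from $n$ labeled points, with $p/n\to c\in(0,\infty)$. The means are bounded, and the covariances have spectra bounded away from $0$ and $\infty$ and differ by a matrix of bounded rank. They are otherwise arbitrary and unknown. We determine the limit of the smallest error achievable by any rotation-invariant classifier, a class that includes support vector machines with any tuning. The limit is given by a finite-dimensional fixed-point equation. For means $\pm\mu$ and a common covariance it is $Q(\sqrt{\chi^2})$, where $\chi^2$ is a divergence between two observable spectral measures of the Gram matrix. A single polynomial-time classifier attains the limit without knowing any parameter. The proof shows that the posterior mean is approximately a polynomial in the data.

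## 1. Introduction

Large dimensional statistics now gives the exact limiting error of many classifiers on Gaussian mixtures. For the support vector machine (SVM), Huang (2017) and Mai & Couillet derive it under spiked covariances, and the latter use their formula to tune the margin parameter. Other works optimize a ridge penalty (Dobriban & Wager, 2018), the weights of sample spikes (Sifaou et al., 2020), or a convex loss (Mai & Liao, 2019). Each finds the best member of a chosen family. This leaves open how far such improvements can go, and which method reaches the limit.

Exact limits over all methods are known when the background noise is white or has known covariance (Miolane, 2017; Barbier et al., 2019; Lelarge & Miolane, 2019). An unknown covariance adds of the order of $p^2$ nuisance parameters that cannot be estimated consistently. Ledoit & Péché (2011) identify the optimal equivariant estimate of the covariance itself. Classification also depends on how the means and the class-specific spikes align with its eigenvectors.

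This article finds the optimal error for an arbitrary, well-conditioned, unknown background covariance, with bounded means and finitely many bounded class-specific spikes in any position (Theorem 1). Optimality is among rotation-invariant classifiers or, equivalently, minimax over rotations of the model. One polynomial-time classifier attains this error on every such mixture (Theorem 2). It is therefore asymptotically at least as accurate as any SVM with a linear, polynomial or radial kernel. For means $\pm\mu$ and a common covariance, both the limit and the classifier are simple (Corollary 1 and Proposition 4).

Our fixed-point equation has the form of the state evolution of orthogonal or vector approximate message passing (Ma & Ping, 2017; Rangan et al., 2019), and Section 2.2.4 uses the conditioning technique of that literature. In related models with rotation-invariant noise, optimality has been proved within classes of iterative algorithms (Dudeja et al., 2024) or argued by the replica method (Barbier et al., 2023). Semerjian (2024) approaches optimal matrix denoising through low-degree polynomials.

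The main new step here is a proof that no estimator improves on the polynomial ones. It rests on a commutator identity for the posterior. Section 2 develops these arguments, Section 3 states and discusses the results, and Section 4 concludes.

## 2. Technical Aspects

### 2.1. System Model

We observe $n_k$ independent points from $\mathcal N(\mu_k,C_k)$, $k\in\{1,2\}$, with label $y=(-1)^k$. With $n=n_1+n_2$, we assume $p/n\to c\in(0,\infty)$ and $n_k/n\to\pi_k\in(0,1)$.

**Assumption 1.** For fixed $\kappa$ and $r$, we have $\kappa^{-1}I\preceq C_k\preceq\kappa I$ and $\|\mu_k\|\le\kappa$. Moreover, some $W\in\mathbb R^{p\times r}$ with $\kappa^{-1}I\preceq W^\mathsf TW\preceq\kappa I$ satisfies
$$C_2^{-1}-C_1^{-1}=WAW^\mathsf T,\qquad C_k^{-1}\mu_k=Wa_k$$
for a symmetric matrix $A$ and vectors $a_k$.

Such a $W$ exists whenever $\operatorname{rank}(C_1-C_2)\le r-2$. The model of Mai & Couillet is the special case of a white background.

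The *error* of a classifier is the average of its two class-conditional test errors, in expectation over the training sample. Define
$$R_p=\inf_{\text{classifiers}}\ \sup_{O\in\mathrm O(p)}\ \text{error under }(O\mu_k,\,OC_kO^\mathsf T)_{k=1,2}.$$
The classifier in this infimum may know the parameters up to rotation and has unlimited computing power. A rotation-invariant method has the same error for every $O$, so its error on the given mixture is at least $R_p$.

The density of either class relative to $\mathcal N(0,C_1)$ depends only on $z=W^\mathsf Tx$. Hence, in class $k$,
$$x=Mz+x^\perp,\qquad z\sim\mathcal N(b_k,\Sigma_k),\tag{1}$$
where $b_k=W^\mathsf T\mu_k$, $\Sigma_k=W^\mathsf TC_kW$ and $M=C_1W\Sigma_1^{-1}$. The centered Gaussian vector $x^\perp$ is independent of $z$ and has the same law in both classes. Set
$$\bar C=\sum_{k=1}^2\pi_k(C_k+\mu_k\mu_k^\mathsf T),\qquad\Sigma_0=W^\mathsf T\bar CW.$$

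**Assumption 2.** The $b_k$ and $\Sigma_k$ converge, and we use the same symbols for their limits. The spectral distribution of $\bar C$ converges to $\Lambda_0$, and the matrix-valued measure $W^\mathsf T\mathbf 1_{(\cdot)}(\bar C)W$ converges to $\Lambda$.

Under Assumption 1, every subsequence has a further subsequence satisfying Assumption 2.

For an $r\times r$ matrix $J\succeq0$, let $\mathcal E(J)$ be the problem of guessing an equiprobable class $k$ from $J^{1/2}z+g$, where $z\sim\mathcal N(b_k,\Sigma_k)$ and $g\sim\mathcal N(0,I_r)$ are independent. Denote its Bayes error by $\operatorname{err}(J)$ and its Bayes logistic risk by $\ell(J)$. Both are continuous and nonincreasing in $J$.

We write $X\in\mathbb R^{p\times n}$ for the data, and
$$S=XX^\mathsf T/n,\qquad K=X^\mathsf TX/n,\qquad Z=X^\mathsf TW.$$
On $\mathbb R^n$ we use the inner product $\langle u,v\rangle=u^\mathsf Tv/n$, which is matrix-valued when $u$ and $v$ have several columns. The symbol $\|\cdot\|_1$ denotes the trace norm. An unsubscripted $C$ is a constant depending only on the model. In particular, $\|S\|\le C$ with probability tending to one.

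### 2.2. Technical Arguments

#### 2.2.1. Spectral Measures and the Fixed Point

Let $\rho$ be the probability measure whose Stieltjes transform $m$ solves
$$\xi=-\frac1{m(\xi)}+c\int\frac{t\,d\Lambda_0(t)}{1+tm(\xi)},\qquad\xi\in\mathbb C^+.$$
We use three classical facts about a sample from $\mathcal N(0,\bar C)$:

- The spectral distribution of $K$ tends to $\rho$ (Silverstein, 1995).
- The function $m$ extends continuously to $(0,\infty)$, where $\rho$ has density $\operatorname{Im}m/\pi$ (Silverstein & Choi, 1995).
- Bounded deterministic bilinear forms of $(S-\xi)^{-1}+\xi^{-1}(I+m(\xi)\bar C)^{-1}$ tend to zero (Rubio & Mestre, 2011).

Since $\langle Z,f(K)Z\rangle=W^\mathsf TSf(S)W$, these facts give, for continuous $f$ and in probability,
$$\tfrac1n\operatorname{tr}f(K)\to\int f\,d\rho,\qquad\langle Z,f(K)Z\rangle\to\int f\,d\nu.\tag{2}$$
Here $\nu$ has Stieltjes transform $\int tm/(1+tm)\,d\Lambda(t)$, total mass $\Sigma_0$, and no mass at zero.

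The limits (2) also hold for the mixture. Indeed, by (1), the conditional law of the left-hand sides given $Z$ depends only on $Z^\mathsf TZ$, and $\langle Z,Z\rangle\to\Sigma_0$. A rotation and a perturbation of norm $o_P(\sqrt n)$ therefore reduce the mixture to a sample from $\mathcal N(0,\bar C)$.

Taking imaginary parts shows that the part of $\nu$ absolutely continuous with respect to $\rho$ has density
$$\Gamma(\lambda)=\int\frac{t\,d\Lambda(t)}{|1+tm(\lambda)|^2}\succ0\quad(\lambda>0),\qquad\Gamma(0)=0.\tag{3}$$

For $\gamma,\varepsilon\in[0,1)$, put $\omega_0=\gamma$ and $\omega_k=(1-\gamma)\pi_k$ for $k=1,2$. Define
$$\Phi_\gamma(J)=\Big[\sum_{k=0}^2\omega_k(\Sigma_k^{-1}+J)^{-1}\Big]^{-1}-J-\Sigma_0^{-1},\tag{4}$$
$$\Psi_\varepsilon(J)=\Big[\int_{\lambda>0}\big(\Gamma(\lambda)^{-1}+J+\tfrac\varepsilon\lambda I\big)^{-1}d\rho(\lambda)\Big]^{-1}-J-\Sigma_0^{-1}.\tag{5}$$

**Lemma 1.** *The map $\Psi_0\circ\Phi_0$ has a largest fixed point $J_*\succeq0$. For $\varepsilon>0$, the iterates of $\Psi_\varepsilon\circ\Phi_\gamma$ started at $0$ increase to a limit $J_{\varepsilon,\gamma}$, bounded uniformly in $(\varepsilon,\gamma)$. For each $t\in(0,1)$ there is $\gamma_t>0$ such that $J_{\varepsilon,\gamma}\succeq tJ_*$ whenever $\varepsilon>0$ and $\gamma\le\gamma_t$. Finally, $J_{\varepsilon,0}\to J_*$ as $\varepsilon\to0$.*

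*Proof.* For a random positive definite matrix $P$,
$$v^\mathsf T\big([\mathbb E(P+J)^{-1}]^{-1}-J\big)v=\min_{\mathbb Eu=v}\mathbb E\big[u^\mathsf TPu+(u-v)^\mathsf TJ(u-v)\big].$$
This applies to (4), and to (5) with the constraint $u=0$ at $\lambda=0$. Both maps are thus increasing and concave. They are positive semidefinite at $0$, and jointly continuous in their arguments and parameters by dominated convergence. Taking $u\equiv v$ shows that $\Phi_\gamma$ is uniformly bounded. Monotone iteration from $0$ and from a large multiple of $I$ gives $J_{\varepsilon,\gamma}$ and $J_*$.

The function $f(s)=v^\mathsf T\Phi_0(sJ_*)v$ is concave, nonnegative, bounded and analytic on $[0,\infty)$. If $f(t)=tf(1)$, it is linear through the origin and hence zero. So the kernel of $\Phi_0(tJ_*)-t\Phi_0(J_*)\succeq0$ lies in that of $\Phi_0(J_*)$. It follows that $\Phi_0(tJ_*)\succeq t'\Phi_0(J_*)$ for some $t'\in(t,1]$.

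After multiplication on both sides by $(\Sigma_0^{-1}+J)^{-1/2}$, the matrix $\Phi_\gamma(J)$ is the image of $\Phi_0(J)$ under $x\mapsto(1-\gamma)x/(1+\gamma x)$. Hence $\Phi_\gamma\succeq(1-C\gamma)\Phi_0$. Choose $\gamma_t$ with $(1-C\gamma_t)t'>t$.

Let $s\le t$ be maximal with $J_{\varepsilon,\gamma}\succeq sJ_*$. It is positive because $\Psi_\varepsilon(0)\succ0$. Monotonicity and concavity give
$$J_{\varepsilon,\gamma}\succeq\Psi_0\big(\Phi_\gamma(sJ_*)\big)\succeq(1-C\gamma)(t'/t)\,sJ_*,$$
which forces $s=t$.

Every limit point of $J_{\varepsilon,0}$ is therefore a fixed point of $\Psi_0\circ\Phi_0$ dominating $J_*$, and so equals $J_*$. ∎

#### 2.2.2. The Precision Matrix in Narrow Spectral Windows

For the rest of Section 2, rotate the parameters by a Haar matrix $O$. Write $B=OC_1^{-1}O^\mathsf T$, and write $W$ for $OW$. The law of $(K,Z)$ is unchanged.

Partition $\mathbb R$ into intervals of length $\delta\le1$ with centers $\lambda_j$. Let $\Pi_j$ be the corresponding spectral projectors of $S$, and set
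$$\Theta_\delta=\sum_j\|\Pi_j(BS-SB)\Pi_j\|.$$
The trivial bound on $\Theta_\delta$ is of order one. The following improvement can be viewed as an averaged form of eigenstate thermalization (compare Cipolloni et al., 2021).

**Lemma 2.** $\mathbb E\,\Theta_\delta\le C\sqrt\delta$.

*Proof.* Consider first the null model, in which the columns of $X$ are i.i.d. $\mathcal N(0,B^{-1})$ given $O$. For symmetric $T$, let
$$F(T)=\tfrac1n\log\mathbb E_O\exp(-\tfrac n2\operatorname{tr}BT).$$
This is a symmetric convex function of the eigenvalues of $T$. Its partial derivatives lie in $[-\kappa/2,0]$ and are ordered like the eigenvalues.

Let $\sigma_l(T)=\min_s[ls+\operatorname{tr}(T-s)_+]$ be the sum of the $l$ largest eigenvalues. If $\operatorname{tr}T=\operatorname{tr}S$, the gradient inequality at $T$ and summation by parts give
$$F(T)-F(S)\le\frac\kappa2\max_l[\sigma_l(T)-\sigma_l(S)]\le\frac\kappa2\sup_s\big[\operatorname{tr}(T-s)_+-\operatorname{tr}(S-s)_+\big].\tag{6}$$

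Condition on $X$ and choose unit vectors $u_j,v_j$ in the range of each nonzero $\Pi_j$. Let $\Delta_j$ be the symmetric part of $(S-\lambda_j)v_ju_j^\mathsf T-v_ju_j^\mathsf T(S-\lambda_j)$. It is supported in block $j$ and satisfies
$$\operatorname{tr}\Delta_j=0,\qquad\|\Delta_j\|_1\le\delta,\qquad\operatorname{tr}B\Delta_j=u_j^\mathsf T(BS-SB)v_j.$$

Take $T=S-t\sum_j\Delta_j$ with $t\ge1$. Block $j$ contributes nothing to the last bracket in (6) unless $|s-\lambda_j|\le(t+\frac12)\delta$. At most $4t$ blocks contribute, each at most $t\delta$. By Bayes' formula,
$$\mathbb E_{\rm null}\Big[\exp\Big(\frac{nt}2\sum_ju_j^\mathsf T(BS-SB)v_j\Big)\,\Big|\,X\Big]=e^{n(F(T)-F(S))}\le e^{2\kappa nt^2\delta}.$$

Restricting the $u_j,v_j$ to $1/4$-nets loses at most a factor $2$ in each operator norm. The block dimensions sum to $p$, so there are at most $9^{2p}$ choices in total. Thus
$$\mathbb E_{\rm null}\,e^{nt\Theta_\delta/4}\le9^{2p}e^{2\kappa nt^2\delta}.$$

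By Assumption 1, the relative entropy of the true law of $(O,X)$ with respect to the null law is at most $Cn$. The entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ gives $\mathbb E\Theta_\delta\le C(t^{-1}+t\delta)$. Take $t=\delta^{-1/2}$. ∎

#### 2.2.3. The Posterior Mean Is a Polynomial

Fix $\varepsilon\in(0,1)$ and give the statistician the additional observation
$$Y=\sqrt\varepsilon\,W+G/\sqrt n,$$
where $G\in\mathbb R^{p\times r}$ is independent and standard Gaussian. Write $\mathbb E_*$ for the posterior expectation given $(X,Y)$. Let $\hat W=\mathbb E_*W$ and $\hat Z=X^\mathsf T\hat W$, and let $\mathrm{Cov}_*$ be the posterior covariance of the entries of $W$.

Weak side information is a standard way to decorrelate a posterior (Montanari, 2008). For this Gaussian channel,
$$\tfrac d{d\varepsilon}\mathbb E\operatorname{tr}\mathrm{Cov}_*=-n\,\mathbb E\|\mathrm{Cov}_*\|_F^2$$
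(Payaró & Palomar, 2009). After increasing $\varepsilon$ by at most $n^{-1/2}$, which we suppress in the notation, we therefore have
$$\mathbb E\|\mathrm{Cov}_*\|_F^2\to0.\tag{7}$$

Let $D_k$ be the coordinate projector onto the points of class $k$, and $\mathbf 1_k$ their indicator vector. A *word* is a product of matrices $D_k$ and $f(K)$, applied to $\mathbf 1_1$, $\mathbf 1_2$ or a column of $X^\mathsf TY$. Here $f$ is piecewise polynomial, with breakpoints in a fixed finite set, possibly empty, that contains no atom of $\rho$ or $\nu$. The limits (2) hold for such $f$.

**Proposition 1.** *For each small $\eta>0$ there is a finite set of words with the following property. With probability at least $1-C\eta-o(1)$, every column of $\hat Z$ is within $C\eta/\varepsilon$ of a linear combination of these words, with coefficients bounded independently of $p$.*

*Proof. The commutator identity.* Put
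$$S_2=XD_2X^\mathsf T/n,\qquad h=\tfrac1n\sum_kX\mathbf 1_ka_k^\mathsf T+\sqrt\varepsilon\,Y.$$
Up to terms independent of $O$, the log-likelihood divided by $n$ is
$$-\tfrac12\operatorname{tr}BS-\tfrac12\operatorname{tr}(AW^\mathsf TS_2W)+\operatorname{tr}h^\mathsf TW.$$
Let $\mathcal A$ be the self-adjoint operator $V\mapsto S_2VA$, and let $H=h-\mathcal AW$. The Haar integral of the likelihood is unchanged by $O\mapsto e^{s\Omega}O$ for antisymmetric $\Omega$. Differentiating at $s=0$ gives
$$\mathbb E_*[WH^\mathsf T-HW^\mathsf T]=\mathbb E_*[BS-SB].$$
By (7), the left side equals $\hat W\hat H^\mathsf T-\hat H\hat W^\mathsf T+o_P(1)$ in Frobenius norm, where $\hat H=h-\mathcal A\hat W$. The leading term has rank at most $2r$, so
$$\sum_j\|\Pi_j(\hat W\hat H^\mathsf T-\hat H\hat W^\mathsf T)\Pi_j\|_1\le2r\,\mathbb E_*\Theta_\delta+o_P(1).\tag{8}$$

Take $\delta=\eta^{10}$, with interval endpoints avoiding the atoms of $\rho$ and $\nu$. By Lemma 2 and Markov's inequality, (8) is at most $C\eta^4$ with probability at least $1-C\eta-o(1)$. We work on this event, and may also assume $\|S\|,\|Y\|_F,\|h\|_F\le C$.

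*A linear equation.* For complex $p\times r$ matrices $T_1,T_2$, write $P_i=T_iT_i^*$. Polar decomposition and the inequality of Powers & Størmer (1970) give
$$\min_{U\in\mathrm U(r)}\|T_1-T_2U\|_F^2\le\|P_1^{1/2}-P_2^{1/2}\|_F^2\le\|P_1-P_2\|_1.$$
Apply this to $\Pi_j(\hat W\pm i\hat H)$, and round each minimizer $U_j$ to a fixed $\eta^2$-net of $\mathrm U(r)$. Define operators on $\mathbb C^{p\times r}$ by
$$\mathcal UV=\sum_j\Pi_jVU_j,\qquad\mathcal L=(1-i\mathcal A)-\mathcal U(1+i\mathcal A),\qquad\mathcal T=-i(1+\mathcal U).$$
Then (8) yields
$$\|\mathcal L\hat W-\mathcal Th\|_F\le C\eta^2.\tag{9}$$
The number of possible tuples $(U_j)$ is independent of $p$.

*The equation has few small singular values.* Set
$$\mathcal R=(1+\eta^{-2}\mathcal L^*\mathcal L)^{-1},\qquad\mathcal R'=(1+\eta^{-2}\mathcal L\mathcal L^*)^{-1}.$$
Since $\|\mathcal R'\mathcal L\|\le\eta$, (9) gives $\|\mathcal R'\mathcal Th\|_F\le C\eta$.

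For each fixed tuple, these operators are independent of $G$, and so is $h-\sqrt{\varepsilon/n}\,G$. Computing means and variances in $G$ shows that, simultaneously for all tuples,
$$\|\mathcal R'\mathcal Th\|_F^2\ge\frac\varepsilon n\|\mathcal R'\mathcal T\|_F^2-o_P(1),\qquad\frac1n\|\mathcal RG\|_F^2=\frac1n\|\mathcal R\|_F^2+o_{L^1}(1).\tag{10}$$
The identity $\mathcal L+i\mathcal T(1+i\mathcal A)=2$ now gives
$$\frac{\|\mathcal R\|_F}{\sqrt n}=\frac{\|\mathcal R'\|_F}{\sqrt n}\le\frac{\|\mathcal R'\mathcal L\|_F+C\|\mathcal R'\mathcal T\|_F}{2\sqrt n}\le\frac{C\eta}{\sqrt\varepsilon}+o_P(1).\tag{11}$$

*Solving the equation.* Let $V=\mathcal R(\eta^{-2}\mathcal L^*\mathcal Th+\varepsilon^{-1/2}Y)$. Then
$$V-\hat W=\eta^{-2}\mathcal R\mathcal L^*(\mathcal Th-\mathcal L\hat W)+(n\varepsilon)^{-1/2}\mathcal R\,\mathbb E_*G.$$
The first term has norm at most $C\eta$ by (9). The selected $\mathcal R$ is a function of $(X,Y)$, so Jensen's inequality, (10) and (11) bound the second term by $C\eta/\varepsilon+o_P(1)$.

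Finally, approximate $\mathcal R$ uniformly by a polynomial in $\mathcal L^*\mathcal L$, take real parts, and multiply by $X^\mathsf T$. The relations $X^\mathsf Tf(S)=f(K)X^\mathsf T$ and $X^\mathsf TS_2=KD_2X^\mathsf T$ turn the result into a combination of words. ∎

#### 2.2.4. The Best Polynomial Estimate

For later use, allow a third group, numbered $0$. It contains a fraction $\gamma\ge0$ of the points, in limiting class proportions $(\pi_1,\pi_2)$. Groups $1$ and $2$ consist of the remaining points of each class. Now $D_k$ and $\mathbf 1_k$ refer to groups, and words may also contain $D_0$.

**Proposition 2.** *The inner products of words and columns of $Z$, and of their images under products of the $D_k$ and $f(K)$, converge in probability to constants. In the limiting Hilbert space, let $Z^\circ$ be the projection of $Z$ onto the closed span $\mathcal O$ of the words. Then*
$$\langle Z-Z^\circ,D_k(Z-Z^\circ)\rangle=\omega_k(\Sigma_k^{-1}+J_{\varepsilon,\gamma})^{-1}.\tag{12}$$

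*Proof. The limiting space.* Write $X^\mathsf TY=\sqrt\varepsilon Z+\zeta$, where $\zeta=X^\mathsf TG/\sqrt n$. Independence of $G$ gives
$$\langle Z,f(K)\zeta\rangle\to0,\qquad\langle\zeta,f(K)\zeta\rangle\to I\int\lambda f(\lambda)\,d\rho.$$
Condition on $Z$ and the labels. By (1), we may write $(K,\zeta)=(U^\mathsf TK'U,U^\mathsf T\zeta')$. Here $U$ is Haar distributed among orthogonal matrices fixing $Z$, independently of $(K',\zeta')$.

Starting from $V_0=\operatorname{span}Z$, build increasing spaces $V_t$ as follows.

- At odd steps, add $\mathbf 1_1$, $\mathbf 1_2$ and the spaces $D_kV_{t-1}$.
- At even steps, add the columns of $\zeta$ and the spaces $f(K)V_{t-1}$, where $f$ is the identity or the indicator of an interval determined by the breakpoints.

After each step, reveal $U$ on $V_t$. At odd steps, $U(V_t\ominus V_{t-1})$ is conditionally uniform in $(UV_{t-1})^\perp$. At even steps, $V_t\ominus V_{t-1}$ is conditionally uniform in $V_{t-1}^\perp$. A uniform frame of bounded dimension is asymptotically orthogonal to fixed vectors, and its quadratic forms approach normalized traces.

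Pass to a subsequence on which these countably many limits hold almost surely. Fix an outcome, and extract further so that all dimensions and inner products converge. The closed union of the limiting $V_t$ is a Hilbert space $\mathcal Z\oplus\mathcal F_L\oplus\mathcal F_G$. Its three summands come from $V_0$, the odd increments and the even increments. They satisfy
$$\langle e,f(K)e'\rangle=\langle e,e'\rangle\!\int\! f\,d\rho,\quad e\perp f(K)Z,\ f(K)\zeta\qquad(e,e'\in\mathcal F_L),\tag{13}$$
$$\langle e,D_ke'\rangle=\omega_k\langle e,e'\rangle,\quad e\perp D_kZ,\ \mathbf 1_1,\ \mathbf 1_2\qquad(e,e'\in\mathcal F_G).\tag{14}$$

Thus $f(K)-\int f\,d\rho$ maps $\mathcal F_L$ into $\mathcal F_G$, and $D_k-\omega_k$ maps $\mathcal F_G$ into $\mathcal F_L$. Expand each product into alternating centered factors and remove the outer factors one at a time. This computes every inner product in the statement from (13), (14) and the model parameters. The limits therefore depend on neither the subsequence nor the outcome.

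*Information in a subspace.* For a closed subspace $\mathcal M$, let $E(\mathcal M)$ be the Gram matrix of the residual of $Z$ after projection onto $\mathcal M$. When it is invertible, put $J(\mathcal M)=E(\mathcal M)^{-1}-\Sigma_0^{-1}$.

Suppose also that $\mathcal M\subset\mathcal Z\oplus\mathcal F$, where $\mathcal F$ is $\mathcal F_L$ or $\mathcal F_G$. Then $\mathcal M$ is the orthogonal sum of a subspace of $\mathcal F$ and the column span of $ZN+e$. Here $e$ has orthonormal columns in $\mathcal F$, and $NN^\mathsf T=J(\mathcal M)$. Since precisions add for uncorrelated linear observations,
$$J(\overline{\mathcal M_L+\mathcal M_G})=J(\mathcal M_L)+J(\mathcal M_G)\tag{15}$$
for such subspaces $\mathcal M_L\subset\mathcal Z\oplus\mathcal F_L$ and $\mathcal M_G\subset\mathcal Z\oplus\mathcal F_G$.

*Alternating steps.* Start with $\mathcal M_G=\{0\}$. Let $\mathcal O_L$ be the closed span of $\mathbf 1_1$, $\mathbf 1_2$ and the $D_k\mathcal M_G$. By (14), projection onto $\mathcal O_L$ is a separate linear regression in each group, with residual Gram matrix
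$$\omega_k\big(\Sigma_k^{-1}+J(\mathcal M_G)\big)^{-1}.\tag{16}$$
Put $\mathcal M_L=\mathcal O_L\cap(\mathcal Z\oplus\mathcal F_L)$. The indicators and $(D_k-\omega_k)\mathcal M_G$ are orthogonal to $\mathcal F_G$, so $\mathcal O_L=\overline{\mathcal M_L+\mathcal M_G}$. By (15), $J(\mathcal M_L)=\Phi_\gamma(J(\mathcal M_G))$.

Next let $\mathcal O_G$ be the closed span of all $f(K)\mathcal M_L$ and $f(K)(\sqrt\varepsilon Z+\zeta)$. By (13), projection onto $\mathcal O_G$ is a separate linear regression at each $\lambda$. The signal has spectral measure $\nu$, and the two noises have spectral measures $I\,d\rho$ and $\lambda I\,d\rho$. The part of $\nu$ singular to $\rho$ is observed without noise. Hence
$$E(\mathcal O_G)=\int_{\lambda>0}\big(\Gamma(\lambda)^{-1}+J(\mathcal M_L)+\tfrac\varepsilon\lambda I\big)^{-1}d\rho\succ0.$$
Replace $\mathcal M_G$ by $\mathcal O_G\cap(\mathcal Z\oplus\mathcal F_G)$. As before, $\mathcal O_G=\overline{\mathcal M_L+\mathcal M_G}$, and so $J(\mathcal M_G)=\Psi_\varepsilon(J(\mathcal M_L))$.

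Repeating these steps gives increasing subspaces of $\mathcal O$. Their closed union contains $\mathbf 1_1$, $\mathbf 1_2$ and the columns of $X^\mathsf TY$, and is invariant under all $D_k$ and $f(K)$. It therefore equals $\mathcal O$. Passing to the limit in (16) proves (12). ∎

#### 2.2.5. Statistics of the Likelihood Ratio

**Proposition 3.** *Under the Haar prior and with the side information $Y$, let $L$ be the likelihood ratio of class $2$ against class $1$ for a test point. Under class $1$, $L$ converges in law to the likelihood ratio of $\mathcal E(J_{\varepsilon,0})$. The Bayes error tends to $\operatorname{err}(J_{\varepsilon,0})$, and the Bayes logistic risk tends to $\ell(J_{\varepsilon,0})$.*

*Proof.* Count the test point $x$ among the points of class $1$, and apply the preceding results to this enlarged sample with $\gamma=0$. Then $L=\mathbb E_*\varphi(W^\mathsf Tx)$, where $\varphi$ is the density ratio of $\mathcal N(b_2,\Sigma_2)$ to $\mathcal N(b_1,\Sigma_1)$.

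By (7), $Z-\hat Z$ is asymptotically orthogonal to every bounded vector computed from $(X,Y)$, and in particular to every word. Let $V$ be a fixed combination of words within $\delta$ of $Z^\circ$. Let $V'$ be a combination within $\delta$ of $\hat Z$, as supplied with arbitrarily high probability by Proposition 1. Then
$$\operatorname{tr}\langle\hat Z-V,\hat Z-V\rangle=\operatorname{tr}\langle Z-V,V'-V\rangle+O(\delta)+o_P(1)=O(\delta)+o_P(1).$$
By (12), the empirical second moment of $Z-\hat Z$ in class $1$ thus tends to $E=(\Sigma_1^{-1}+J_{\varepsilon,0})^{-1}$.

Let $W'$ be a conditionally independent posterior draw, and $Z'=X^\mathsf TW'$. By (7), the restrictions of $Z-\hat Z$ and $Z'-\hat Z$ to class $1$ are asymptotically orthogonal to each other, to $\hat Z$ and to $\mathbf 1_1$.

Rotate the class-$1$ columns by an independent Haar matrix fixing $\mathbf 1_1$. This changes neither the joint law nor the posterior. The test point becomes $X(\mathbf 1_1/n_1+u)$, where $u$ is independent and uniform among the vectors supported on class $1$, orthogonal to $\mathbf 1_1$, and of Euclidean norm $\sqrt{1-1/n_1}$.

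Write $z,z',\hat z$ for the test rows of $Z,Z',\hat Z$. Projections of $u$ are asymptotically Gaussian, so
$$(\hat z,\ z-\hat z,\ z'-\hat z)\ \Rightarrow\ \mathcal N(b_1,\Sigma_1-E)\otimes\mathcal N(0,E)\otimes\mathcal N(0,E).$$
For bounded continuous $f$, let $\bar f$ be its convolution with $\mathcal N(0,E)$. Then
$$\mathbb E\big(\mathbb E_*f(z)-\bar f(\hat z)\big)^2=\mathbb E\big[(f(z)-\bar f(\hat z))(f(z')-\bar f(\hat z))\big]\to0.$$

The variables $\varphi(z)$ are uniformly integrable, because $\mathbb E[\varphi\log\varphi]$ is bounded. Truncation gives $L-\bar\varphi(\hat z)\to0$ in probability. The limiting law of $\bar\varphi(\hat z)$ is that of the likelihood ratio of $\mathcal E(J_{\varepsilon,0})$.

The two risks are $\frac12\mathbb E\min(1,L)$ and $\frac12\mathbb E[\log(1+L)+L\log(1+1/L)]$. Both converge, since $\mathbb EL=1$. ∎

## 3. Main Results

### 3.1. Optimal Asymptotic Performance

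**Theorem 1.** *Under Assumptions 1 and 2, as $p/n\to c\in(0,\infty)$ and $n_k/n\to\pi_k\in(0,1)$,*
$$R_p\to\operatorname{err}(J_*),$$
*where $J_*$ is the largest positive semidefinite solution of $J=\Psi_0(\Phi_0(J))$, with $\Phi_0$ and $\Psi_0$ given by (3)–(5).*

*Proof.* The minimax error is at least the Bayes error under the Haar prior, and side information can only lower the latter. Proposition 3 gives $\liminf R_p\ge\operatorname{err}(J_{\varepsilon,0})$. Let $\varepsilon\to0$ and use Lemma 1. The matching upper bound is proved with Theorem 2 below. ∎

Write $Q$ for the standard Gaussian tail function.

**Corollary 1.** *In the setting of Theorem 1, let $C_1=C_2$, $\mu_2=-\mu_1=\mu$ and $\mu^\mathsf TC_1^{-1}\mu\to\Delta^2>0$. Let $y$ be the label vector, and define $\nu_y$ by $\langle y,f(K)y\rangle\to\int f\,d\nu_y$. Then*
$$R_p\to Q\Big(\sqrt{\chi^2(\rho\,\|\,\nu_y)}\Big),\qquad\chi^2(\rho\,\|\,\nu_y)=\int\Big(\frac{d\rho}{d\nu_y}-1\Big)^2d\nu_y.$$

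*Proof.* Take $W=C_1^{-1}\mu$ and put $s=1+\Delta^2$. Then $b_k=(-1)^k\Delta^2$, $\Sigma_1=\Sigma_2=\Delta^2$ and $\Sigma_0=s\Delta^2$, so $\Phi_0\equiv1/s$.

With $E=\int s\Gamma/(s+\Gamma)\,d\rho$, we get $J_*=E^{-1}-\Delta^{-2}$. Hence $\operatorname{err}(J_*)=Q(\sqrt q)$, where
$$q=\frac{J_*\Delta^4}{1+J_*\Delta^2}=\Delta^2-E=\int\frac{s^2}{s+\Gamma}\,d\rho-1.$$

In the limiting space, $y-Z/s$ belongs to $\mathcal F_L$ and has squared norm $1/s$. By (13), $\nu_y=\nu/s^2+\rho/s$. Thus $d\rho/d\nu_y=s^2/(s+\Gamma)$ holds $\rho$-almost everywhere, and $q=\chi^2(\rho\|\nu_y)$. ∎

### 3.2. A Classifier Attaining the Limit

The polynomials of Proposition 2 use $Y$, which is not available. The classifier below simulates the noise in $Y$. It recovers the missing signal term inside a small subspace, using a few withheld labels.

**Algorithm 1** (one candidate classifier)

*Parameters:* rational $\gamma,\varepsilon,a,\delta>0$, an integer $r$, and an $r$-column combination of words $V=V_1+\mathcal P(X^\mathsf TY)$ with rational coefficients and no breakpoints. Here $V_1$ collects the words starting from $\mathbf 1_1$ or $\mathbf 1_2$, and $\mathcal P$ is a linear operator on $\mathbb R^{n\times r}$.

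1. Reserve $\lceil\gamma n_k+n^{2/3}\rceil$ points of each class. The others form groups $1$ and $2$.
2. Form group $0$, of size $N=2\lfloor\gamma n/2\rfloor$, with the test point in a uniformly random position. Fill the other positions with reserved points, drawing their classes independently with probabilities $n_k/n$. Discard unused points, and return the score $0$ if a reserve runs out.
3. Draw $G$ and set $\zeta=X^\mathsf TG/\sqrt n$. Let $\mathcal S$ be spanned by $\mathbf 1$, the columns of $V_1+\mathcal P\zeta$, and the columns of the left singular vectors of $\mathcal PX^\mathsf T/\sqrt n$ with singular value above $\varepsilon^{-1/4}$. Restrict $\mathcal S$ to group $0$.
4. Choose a uniformly random half $I$ of group $0$ that excludes the test point. With $w_i=n/(2n_k)$ in class $k$, minimize
$$\frac1{|I|}\sum_{i\in I}w_i\log(1+e^{-y_is_i})$$
to accuracy $\delta$ over $s=\operatorname{diag}(M_+-M_-)$. The matrices $M_\pm\succeq0$ have range in $\mathcal S$ and satisfy $\sum_i((M_\pm)_{ii}-a)_+\le\delta N$.
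5. Return the score $s_i$ at the test position, and classify by its sign.

The *final classifier* sets aside $\lceil\sqrt n\rceil$ validation points per class. It tries the first $L_p\le p$ parameter tuples in a fixed enumeration and keeps the one with the smallest validation error.

Each candidate needs matrix products, a singular value decomposition and a convex program. The total time is therefore polynomial if $L_p\to\infty$ slowly enough. The procedure is rotation-invariant in law.

**Theorem 2.** *For every sequence of mixtures satisfying Assumption 1, with $p/n\to c\in(0,\infty)$ and $n_k/n\to\pi_k\in(0,1)$, the final classifier has error $R_p+o(1)$. It uses no knowledge of $\mu_k$, $C_k$, $\kappa$ or $r$.*

*Proof.* By passing to subsequences, we may impose Assumption 2. In view of the lower bound already proved, it suffices to bound the limiting error by $\operatorname{err}(J_*)$.

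By Hoeffding's inequality, validation loses $o(1)$ relative to any fixed candidate. Discarding $o(n)$ points changes none of the limits. So we need only find candidates that approach $\operatorname{err}(J_*)$.

Fix $\delta>0$. By Lemma 1, choose $\gamma$ so that $\ell(J)\le\ell(J_*)+\delta$ for $J=J_{\varepsilon,\gamma}$ and all $\varepsilon>0$. Treat the test point as having class $k$ with probability $n_k/n$. The weights $w_i$ restore equal priors. Apart from an event of vanishing probability, group $0$ is then an i.i.d. sample.

*A good score exists.* Choose $V$ close to $Z^\circ$. Given $Z$ and the labels, the law of $V$ is invariant under rotations of group $0$ that fix $D_0Z$. The residual of $D_0V$ after regression on $D_0Z$ is thus uniformly oriented.

By (12), the empirical law of $(y_i,V_i)$ on group $0$ is consequently as close as desired, in quadratic Wasserstein distance, to the law of $(y,v)$, where
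$$v=(\Sigma_0^{-1}+J)^{-1}(Jz+J^{1/2}g).$$
This variable is sufficient for $\mathcal E(J)$. Its log-likelihood ratio has the form $q_+(v)-q_-(v)$, where $q_\pm$ are positive semidefinite quadratic forms in $(v,1)$. Their coefficients are bounded uniformly in $\varepsilon$. Choose $a$, independently of $\varepsilon$, with $\mathbb E(q_\pm(v)-a)_+\le\delta/2$.

*This score is nearly available in $\mathcal S$.* Put $\mathcal P'=\mathcal PX^\mathsf T/\sqrt n$. Then
$$V=V_1+\mathcal P'G+\sqrt{n\varepsilon}\,\mathcal P'W,\qquad\mathcal P'G=\mathcal P\zeta.$$
Since $G$ is independent of the data and $\|V\|_F^2\le Cn$, the computation in (10) gives $\|\mathcal P'\|_F^2\le Cn$ with probability tending to one. Here $C$ does not depend on $\varepsilon$. Hence
$$\dim\mathcal S\le C\sqrt\varepsilon\,n.$$

The omitted singular values contribute at most $C\varepsilon^{1/4}\sqrt n$ to the last term of $V$. Project the columns of $D_0V$ onto $\mathcal S$ and apply $q_\pm$ to the rows. For small $\varepsilon$, this gives a feasible score whose average loss on group $0$ is at most $\ell(J_*)+C\delta$.

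*The fitted score generalizes.* For a feasible $M$, draw independent $g_1,\dots,g_l\sim\mathcal N(0,M)$, which lie in $\mathcal S$. Put $\tilde s_i=l^{-1}\sum_jg_{j,i}^2$. Then
$$\mathbb E\,\big|\min(\tilde s_i,a)-\min(M_{ii},a)\big|\le a\sqrt{2/l}.$$
Choose $l$ to make this at most $\delta$, and round $\min(\tilde s_i,a)$ to a grid of mesh $\delta$.

The rounded vector is determined by the signs of $O(N(1+a/\delta))$ quadratics in $l\dim\mathcal S$ variables. Any $u\ge d$ quadratics in $d$ variables have at most $(Cu/d)^d$ sign patterns (Warren, 1968). Every feasible score is therefore within $C\delta$, in average absolute value, of one of $e^{\theta(\varepsilon)N}$ uniformly bounded vectors, where $\theta(\varepsilon)\to0$ as $\varepsilon\to0$.

Given the points, their labels and $G$, the half $I$ is uniform. Apply Hoeffding's inequality for sampling without replacement, with a union bound over these vectors. For small $\varepsilon$, and with probability tending to one, every feasible score has average losses on the two halves that differ by at most $C\delta$.

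The test position is uniform outside $I$, and the average losses of feasible scores are bounded. The candidate thus has logistic risk at most $\ell(J_*)+C\delta+o(1)$.

*From logistic risk to error.* The candidate is also a predictor in the problem of Proposition 3, for any level $\varepsilon'$ of side information. By Pinsker's inequality, its excess error is at most the square root of twice its excess logistic risk. Its limiting error is therefore at most
$$\operatorname{err}(J_{\varepsilon',0})+\sqrt{2\big(\ell(J_*)-\ell(J_{\varepsilon',0})+C\delta\big)}.$$
Let $\varepsilon'\to0$, and then $\delta\to0$. ∎

### 3.3. Insights and Remarks

#### 3.3.1. A Simple Rule for a Common Covariance

Algorithm 1 shows that there is no computational barrier, but its enumeration is not practical. In the setting of Corollary 1 it can be avoided. Include the test point in $K$, put $0$ in its entry of $y$, and classify by the sign of the test entry of $f(K)y$.

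**Proposition 4.** *Under the assumptions of Corollary 1, let $f$ be continuous on $[0,\infty)$ with $\operatorname{Var}_{\nu_y}f>0$. The error of this rule tends to*
$$Q\left(\frac{\int f\,d\nu_y-\int f\,d\rho}{\sqrt{\operatorname{Var}_{\nu_y}f}}\right).\tag{17}$$

*Proof.* Multiply each column of $X$, including the test point, by its true label. The law of $K$ becomes invariant under rotations fixing $\mathbf 1$. The test entry of $f(K)\mathbf 1$ therefore tends in law to $\mathcal N(\int f\,d\nu_y,\operatorname{Var}_{\nu_y}f)$. Setting the test label to zero subtracts a diagonal entry of $f(K)$, which tends to $\int f\,d\rho$ by the same invariance. ∎

Let $P_j$ be the orthonormal polynomials of $\nu_y$, and let $c_j=\int P_j\,d\rho$. For $f=-\sum_{j=1}^dc_jP_j$, when nonzero, (17) equals
$$Q\Big(\sqrt{c_1^2+\dots+c_d^2}\Big).$$
By Parseval's identity, this tends to the optimum of Corollary 1 as $d\to\infty$.

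For fixed $d$, the $P_j$ and $c_j$ are continuous functions of finitely many moments. They are consistently estimated from $\langle y,K^jy\rangle$ and $n^{-1}\operatorname{tr}K^j$. These moments supply both the classifier and an estimate of its error, without cross-validation.

#### 3.3.2. The Model of Mai and Couillet

Suppose each $C_k$ is the identity plus a matrix of bounded rank. Take for $W$ an orthonormal basis of the span of the spikes and the means. Then $\rho$ is a Marchenko–Pastur law. In its bulk, $|m|^2=1/\lambda$ and $1+2\operatorname{Re}m=(c-1)/\lambda$, so (3) becomes
$$\Gamma(\lambda)^{-1}=\Sigma_0^{-1}-I+\frac{\Sigma_0+(c-1)I}{\lambda}.\tag{18}$$
This makes Theorem 1 explicit for their model. It also covers spikes that are not orthogonal across classes, and spikes below the spectral detection threshold.

#### 3.3.3. Limitations of Tuning

With class-specific spikes, the gap to the linear SVM can be large. Take zero means and one spike, with $\Sigma_1=1$. Every affine rule misclassifies one of the classes with probability at least $1/2$, so its error is at least $1/4$. By (18), $J_*\ge\Psi_0(0)\to\infty$ as $\Sigma_2\to\infty$, and the optimal limiting error tends to zero.

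A gap can remain with a common covariance. By block inversion, the least-squares SVM without offset and with penalty $\lambda_0>0$ is the rule of Proposition 4 for $f(\lambda)=-1/(\lambda+\lambda_0)$. By Cauchy–Schwarz in (17), it is optimal only if $d\rho/d\nu_y$ is an affine function of $f$.

Take a white background with one positive common spike, and let $\mu$ be neither parallel nor orthogonal to it. Then $\bar C$ has two distinct eigenvalues $t_1,t_2>1$, and $C_1^{-1}\mu$ has a nonzero component along each. By (3), $\Gamma$ is rational in the bulk, with poles at $t_j+ct_j/(t_j-1)$.

These poles are distinct unless $(t_1-1)(t_2-1)=c$. Outside that exceptional case, $s^2/(s+\Gamma)$ has degree two. The least-squares SVM is then strictly suboptimal for every $\lambda_0>0$.

## 4. Conclusion

For two well-conditioned Gaussian classes with bounded means and covariances differing by bounded rank, we have found the smallest asymptotic error of rotation-invariant classification and a polynomial-time method that attains it. The unknown background covariance enters only through the spectral quantities $\rho$ and $\Gamma$.

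The results give no convergence rate, and they do not limit methods that exploit a preferred basis, such as sparse classifiers. Two problems remain open: a practical form of Algorithm 1 for class-specific spikes, and the optimal error when the covariances differ by a matrix of growing rank.

## References

Barbier, J., Camilli, F., Mondelli, M., and Sáenz, M. Fundamental limits in structured principal component analysis and how to reach them. *PNAS*, 120, 2023.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116, 2019.

Cipolloni, G., Erdős, L., and Schröder, D. Eigenstate thermalization hypothesis for Wigner matrices. *Communications in Mathematical Physics*, 388, 2021.

Dobriban, E. and Wager, S. High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics*, 46, 2018.

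Dudeja, R., Liu, S., and Ma, J. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081, 2024.

Huang, H. Asymptotic behavior of support vector machine for spiked population model. *Journal of Machine Learning Research*, 18, 2017.

Ledoit, O. and Péché, S. Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151, 2011.

Lelarge, M. and Miolane, L. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. *IEEE CAMSAP*, 2019.

Ma, J. and Ping, L. Orthogonal AMP. *IEEE Access*, 5, 2017.

Mai, X. and Couillet, R. Statistical analysis and improvement of large dimensional SVM. Manuscript.

Mai, X. and Liao, Z. High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742, 2019.

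Miolane, L. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

Payaró, M. and Palomar, D. P. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 55, 2009.

Powers, R. T. and Størmer, E. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

Rangan, S., Schniter, P., and Fletcher, A. K. Vector approximate message passing. *IEEE Transactions on Information Theory*, 65, 2019.

Rubio, F. and Mestre, X. Spectral convergence for a general class of random matrices. *Statistics & Probability Letters*, 81, 2011.

Semerjian, G. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *Journal of Statistical Physics*, 191, 2024.

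Sifaou, H., Kammoun, A., and Alouini, M.-S. High-dimensional linear discriminant analysis classifier for spiked covariance model. *Journal of Machine Learning Research*, 21, 2020.

Silverstein, J. W. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis*, 55, 1995.

Silverstein, J. W. and Choi, S.-I. Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Mult
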